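# On-line learning with malicious noise and a randomized closure algorithm

Claude

*Autonomous unpublished manuscript*

We study on-line learning of intersection-closed concept classes when $K$ labels are corrupted by an adversary. Auer and Cesa-Bianchi obtained the mistake bound $m+(d+1)K$, where $m$ is the noise-free mistake bound of the Closure Algorithm and $d$ can be taken to be at most the VC-dimension. We give a randomized algorithm that uses the same hypotheses and accesses the class only by testing membership in closures. With $N$ tests per trial, the coefficient of $K$ in its expected number of mistakes is $1+\varepsilon+O_\varepsilon(d\Delta/\ln N)$, where $\Delta=\min\{d,\log(2m/d)\}$, and the additive term is nearly linear in $m$. Thus polynomially many tests divide $d$ by any constant, for every intersection-closed class. With $O_\varepsilon(\Delta)^d$ tests the coefficient is $1+\varepsilon$. We also prove a lower bound for all learners based on closure tests. It matches the trade-off up to a factor $O(\Delta)$, and for $m=d+1$ it identifies the optimal coefficient as $(1+o(1))d/\ln N$ over a wide range of $N$.

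## 1. Introduction

An on-line learner is shown labeled instances one at a time, and is charged whenever its current hypothesis disagrees with the next label. If the hypothesis class is intersection-closed, a natural strategy is the Closure Algorithm, which proposes the smallest concept containing all positive examples seen so far. Auer and Cesa-Bianchi [2] made this strategy robust to adversarial noise. Their algorithm XCA makes at most $m+(d+1)K$ mistakes when $K$ labels are noisy. They showed that for monomials and linear subspaces no deterministic learner with the same hypotheses does better, and they asked what randomized variants can achieve.

Much is now known if computation is disregarded. Building on the study of agnostic on-line learning in [3], Filmus, Hanneke, Mehalel and Moran [7] proved that the optimal expected number of mistakes with unrestricted hypotheses is $K+\Theta(\sqrt{KD}+D)$, where $D$ is the Littlestone dimension. Randomized learners with hypotheses from the class are given in [5,10]. These learners compute Littlestone dimensions of subclasses, whereas the appeal of XCA is that it needs only closures.

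The closest work on restricted access is by Attias, Hanneke and Ramaswami [1]. Applied to the Closure Algorithm, their reduction makes $K+O(\sqrt{Km\log n}+m\log n)$ expected mistakes in $n$ trials. It updates $O(n^d)$ states per trial, where $d$ is the VC-dimension. They also reduce this to $O(n^{\gamma d})$ queries per trial, at the price of a regret of order $n^{1-\gamma/2}$. To our knowledge, $d+1$ has remained the best coefficient of $K$ for general intersection-closed classes with polynomial work.

We obtain the bound
$$
O_\varepsilon\big(m(m/d)^{\varepsilon}\big)+\Big(1+\varepsilon+O_\varepsilon\Big(\frac{d\Delta}{\ln N}\Big)\Big)K,
\qquad \Delta=\min\{d,\log(2m/d)\},
$$
using $N$ closure tests per trial. In particular:

- For any $q\geq1$, the coefficient $1+\varepsilon+d/q$ costs $(2m/d)^{O_\varepsilon(q)}$ tests per trial.
- If $m=O(d)$, the coefficient $O(d/\log d)$ costs polynomially many tests.
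- The coefficient $1+\varepsilon$ costs at most $O_\varepsilon(d)^d$ tests, however large $m$ and $n$ are.

We then show that a learner making $N$ tests per trial, with an additive term polynomial in $N$, has coefficient $\Omega(d/\ln N)$.

Several ingredients are borrowed. Repeating a subsample until it is free of noise is the device of Kearns and Li [11] in the PAC model, and Berman and Karpinski [4] obtain a similar logarithmic saving for off-line systems of linear equations. We also use exponential weights [8,12], the sampling lemma of [6,9], and the classification of pairs by their highest differing bit, as in Valiant's depth reduction [14]. Subsampling at a single rate gives a coefficient of about $m/\ln N$, which can be far worse than $d+1$. The main new step, lemma 3.2, shows that when older examples are sampled at geometrically decreasing rates, $m$ can be replaced by $O(d\Delta)$.

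## 2. Notation and basic facts

Let $\mathcal C\subseteq\mathcal H$ be classes of subsets of a domain $X$. The *closure* $\mathrm{Cl}(S)$ is the intersection of all $H\in\mathcal H$ containing $S$, or $X$ if there are none. We assume that $\mathcal H$ is *intersection-closed*: $\mathrm{Cl}(S)\in\mathcal H$ for all finite $S$. A *closure test* decides whether $x\in\mathrm{Cl}(S)$ for given $x$ and $S$.

A sequence $z_1,\dots,z_k$ is *independent* if $z_i\notin\mathrm{Cl}(\{z_1,\dots,z_{i-1}\})$ for all $i$. A finite set $S$ is *free* if $z\notin\mathrm{Cl}(S\setminus\{z\})$ for all $z\in S$. Throughout, $1\leq d\leq m$ are integers such that, inside any $C\in\mathcal C$, independent sequences have length at most $m$ and free sets have size at most $d$.

The parameters of [2, theorem 3.3] satisfy these conditions. The mistake bound of the Closure Algorithm is the greatest length of an independent sequence inside a target. A free set inside a target has at most $m$ elements and is its own only basis. Free sets are also shattered by $\mathcal H$, so their size is at most the VC-dimension.

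The adversary fixes a target $C\in\mathcal C$ and a sequence $(x_1,\ell_1),\dots,(x_n,\ell_n)$ with at most $K$ *noisy* trials, that is, trials with $\ell_t\neq C(x_t)$. Before trial $t$ the learner draws a hypothesis $H_t$, and it makes a mistake if $H_t(x_t)\neq\ell_t$. We write $\mathrm{EMB}(A,K)$ for the supremum of the expected number of mistakes of $A$ over all such targets and sequences, of any length. Our algorithms know $d$ and $m$, but not $K$ or $n$.

A trial with $\ell_t=1$ is a *true positive* if $x_t\in C$ and a *false positive* otherwise. The closure of a set of trials is the closure of their instances, and a concept *omits* trial $t$ if it does not contain $x_t$. We write $\log$ for the binary logarithm and $h$ for the binary entropy.

Part 2 of the following fact is a form of the sampling lemma [6,9].

**Fact 2.1.** Let $P$ be a set of true positives.

1. Some subset of $P$ of size at most $d$ (a *basis*) has the same closure as $P$.
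2. If $V$ contains each $t\in P$ independently with probability $1-e^{-u_t}$, then
$$\mathbf E\sum_{t\in P:\ x_t\notin\mathrm{Cl}(V)}u_t\leq d .$$
3. For real $k\geq0$, call $t\in P$ *$k$-shallow in $P$* if some $H\in\mathcal H$ omits $t$ and omits at most $k$ trials of $P$. At most $dk$ trials are $k$-shallow in $P$.

*Proof.* A minimal subset with the same closure is free, which gives part 1.

For part 2, let $q_t=\Pr[x_t\notin\mathrm{Cl}(V\setminus\{t\})]$. This event is independent of whether $t\in V$. The members of $V$ for which it occurs form a free set, so $\sum_t(1-e^{-u_t})q_t\leq d$. The expectation to be bounded equals $\sum_tu_te^{-u_t}q_t$, and $ue^{-u}\leq1-e^{-u}$.

For part 3, remove a basis from $P$, then a basis of the remainder, and so on $\lfloor k\rfloor$ times. This removes at most $dk$ trials. If $t$ remains, then $x_t$ lies in the closure of every removed basis. A concept omitting $t$ therefore also omits a trial of each basis, and so omits at least $\lfloor k\rfloor+1>k$ trials. □

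**Fact 2.2** [8,12]. Give each of $N$ experts weight 1, and multiply its weight by $e^{-\delta}$ whenever it errs. Let $L$ be the sum, over the trials, of the weighted fraction of erring experts. If expert $j$ errs $L_j$ times, then
$$L\leq L_j+\frac{\delta L}{2}+\frac{\ln N}{\delta}.$$

*Proof.* The final total weight lies between $e^{-\delta L_j}$ and $N\exp(-(1-e^{-\delta})L)$. Use $1-e^{-\delta}\geq\delta-\delta^2/2$. □

**Fact 2.3.** Let $Y_1,\dots,Y_J$ be independent, identically distributed random nondecreasing functions from a finite interval of integers to $[0,1]$. Then
$$\mathbf E\max_t\Big|\frac1J\sum_jY_j(t)-\mathbf EY_1(t)\Big|\leq\frac2{\sqrt{J+1}} .$$

*Proof.* Take independent uniform $\xi_j\in[0,1]$. Let $\tau_j$ be the first $t$ with $Y_j(t)\geq\xi_j$, or the integer following the interval if there is none. Then $\Pr[\tau_j\leq t\mid Y_j]=Y_j(t)$. By Jensen's inequality, the left side is at most the expected maximal deviation of the empirical distribution function of the $\tau_j$ from its mean. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], this deviation exceeds $y$ with probability at most $2e^{-2Jy^2}$. Integration gives $\sqrt{\pi/(2J)}\leq2/\sqrt{J+1}$. □

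## 3. A randomized extension of the Closure Algorithm

The Randomized Closure Algorithm RCA (figure 1) divides the trials into *phases*, each made of $T=2^r$ *blocks*. Every block has its own row of $N$ copies of the Closure Algorithm, among which the learner chooses by exponential weights. A copy sees a random sample of the positive examples of its own block, and sparser samples of the earlier blocks of the phase.

For $0\leq a<b<T$, let $i(a,b)\in\{0,\dots,r-1\}$ be the highest position in which the binary expansions of $a$ and $b$ differ. Given $\rho,\alpha>0$, the sampling rates are
$$u(a,a)=\rho,\qquad u(a,b)=\alpha\rho\,2^{-i(a,b)}\quad(a<b).$$
For fixed $a$ and $i$, at most $2^i$ indices $b>a$ have $i(a,b)=i$. Hence
$$\sum_{b\geq a}u(a,b)\leq\rho(1+\alpha r).\tag{1}$$
To *offer* $x$ to a set $S$ means to add $x$ to $S$ if $x\notin\mathrm{Cl}(S)$ and $|S|<m$.

> **Algorithm RCA.**
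> **Parameters:** integers $N,r$ and positive reals $B,\delta,\rho,\alpha$.
>
> Repeat the following phase.
>
> - Set $S_{b,j}:=\emptyset$ for $0\leq b<T$ and $1\leq j\leq N$.
> - **For** $a=0,\dots,T-1$ run block $a$: set $L:=0$ and $w_j:=1$ for all $j$, and **while** $L\leq B-1$:
>   1. Draw $j$ with probability proportional to $w_j$ and output $\mathrm{Cl}(S_{a,j})$.
>   2. Read $(x,\ell)$. For each $j$, let $y_j=1$ if $\mathrm{Cl}(S_{a,j})$ misclassifies it, and $y_j=0$ otherwise.
>   3. Add $\sum_jw_jy_j/\sum_jw_j$ to $L$. Then multiply each $w_j$ by $e^{-\delta y_j}$.
>   4. **If** $\ell=1$ **then**, independently for all $b\geq a$ and all $j$, offer $x$ to $S_{b,j}$ with probability $1-e^{-u(a,b)}$.

Figure 1. Algorithm RCA (the Randomized Closure Algorithm).

We call the final value of $L$ the *loss* of the block. It is at most $B$, and it exceeds $B-1$ in every block but the last. The expected number of mistakes equals the expected total loss.

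Our main result is the following.

**Theorem 3.1.** For every $0<\varepsilon\leq1$ there is a constant $c$ with the following property. Let $\mathcal C\subseteq\mathcal H$ with $\mathcal H$ intersection-closed, let $\Delta=\min\{d,\log(2m/d)\}$, and let $N\geq c$. With suitable parameters, RCA uses hypotheses from $\mathcal H$, makes at most $2N$ closure tests per trial in expectation, each on a set of size at most $m$, and satisfies
$$\mathrm{EMB}(\mathrm{RCA},K)\leq c\,m\Big(\frac md\Big)^{\varepsilon}+\Big(1+\varepsilon+\frac{c\,d\Delta}{\ln N}\Big)K$$
for all $K\geq0$. If $N\geq(c\Delta)^d$, the term $cd\Delta/\ln N$ can be omitted.

We first fix the parameters. Let $\delta=\varepsilon/12$, and choose $\theta\in(0,1/2)$, depending only on $\varepsilon$, with $1/(1-h(\theta))\leq1+\varepsilon/2$. Put
$$r=\Big\lceil\frac{\log(m/d)}{1-h(\theta)}\Big\rceil,\qquad
\beta=\min\Big\{1,\frac{2d}{\theta\delta r}\Big\},\qquad
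\Gamma=1+\beta r,$$
with $\beta=1$ if $r=0$, and
$$B=\max\Big\{\frac{2\ln N}{\delta^2},\frac{2d\Gamma}{\theta\delta}\Big\},\qquad
\rho=\frac{2d}{\theta\delta B},\qquad p=1-e^{-\rho}.$$
Then $\rho\leq1/\Gamma\leq1$ and $\rho/2\leq p\leq\rho$. The remaining parameter $\alpha\in(0,\beta]$ is chosen at the end.

The proof compares each row with an *ideal copy* that receives no noise. Fix a division of a phase into blocks, adding empty blocks if the phase is incomplete. Let $P_a$ be the set of true positives of block $a$. The ideal copy for block $b$ uses two random sets, with all choices independent:

- $V_b$ contains each $t\in P_a$, for $a<b$, with probability $1-\exp(-\beta\rho2^{-i(a,b)})$.
- $W_b$ contains each $t\in P_b$ with probability $p$.

The copy *misses* $t\in P_b$ if
$$x_t\notin\mathrm{Cl}\big(V_b\cup\{s\in W_b:s<t\}\big).\tag{2}$$
Let $M_b$ be the number of misses and let $g_b=\mathbf E\min\{M_b,B\}$. This expectation is over $V_b$ and $W_b$ only, so $g_b$ is a function of the block boundaries.

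**Lemma 3.2.** For every division of a phase into blocks, $\sum_bg_b\leq2\delta BT$.

*Proof.* We show that too many misses would produce an independent sequence in $C$ longer than $m$.

For a block $b$ and a *level* $0\leq i<r$, let $I(b,i)$ consist of the $2^i$ indices that agree with $b$ above position $i$ and have bit 0 in position $i$. There are $T/2^{i+1}$ such *intervals* of level $i$. If bit $i$ of $b$ is 0, then $b\in I(b,i)$. If it is 1, then $I(b,i)=\{a<b:i(a,b)=i\}$.

For each interval $I$ of level $i$, put $P_I=\bigcup_{a\in I}P_a$, and let $V_I$ contain each trial of $P_I$ with probability $1-\exp(-\beta\rho2^{-i})$. Make all these choices, and those for the sets $W_b$, independently. We may take $V_b$ to be the union of the $V_{I(b,i)}$ over the positions $i$ in which $b$ has bit 1, since this leaves every $g_b$ unchanged.

*Step 1: a large part of each interval is remembered.* For $I$ of level $i$ define
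$$F_I=\begin{cases}\{t\in P_I:x_t\in\mathrm{Cl}(V_I)\}&\text{if }\beta=1,\\
\{t\in P_I:t\text{ is not }(2^i/\rho)\text{-shallow in }P_I\}&\text{if }\beta<1.\end{cases}$$
By parts 2 and 3 of fact 2.1, respectively,
$$\mathbf E|P_I\setminus F_I|\leq d2^i/\rho.\tag{3}$$
Call level $i$ *deficient* for $b$ if bit $i$ of $b$ is 1 and $\mathrm{Cl}(V_b)$ omits a trial of $F_{I(b,i)}$. Call $b$ *regular* if at most $\theta r/2$ levels are deficient for it.

If $\beta=1$, no level is deficient. If $\beta<1$ and level $i$ is deficient, then $\mathrm{Cl}(V_b)$ omits more than $2^i/\rho$ trials of $P_{I(b,i)}$, each sampled at rate $\beta\rho2^{-i}$. So the level contributes more than $\beta$ to the sum in part 2 of fact 2.1, applied to $V_b$. The expected number of deficient levels is therefore at most $d/\beta=\theta\delta r/2$. By Markov's inequality, in both cases $b$ is regular with probability at least $1-\delta$.

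Let $U$ be the set of trials that lie in $W_b$ for some regular block $b$ and are missed. Put $\nu=\mathbf E|U|$. Whether $t\in W_b$ is independent of the event that $b$ is regular and $t$ is missed. Hence
$$\sum_bg_b\leq\delta BT+\nu/p.$$
As $d/(\theta p)\leq2d/(\theta\rho)=\delta B$, it suffices to prove $\nu\leq dT/\theta$. Suppose instead that $\nu>dT/\theta$.

*Step 2: flags.* A trial $t\in U\cap P_b$ is *flagged* at level $i$ if

- bit $i$ of $b$ is 0 and $t\notin F_{I(b,i)}$, or
- bit $i$ of $b$ is 1 and level $i$ is deficient for $b$.

Let $f(t)$ be the number of levels at which $t$ is flagged. The sets $W_b$ are independent of the sets $F_I$. By (3), an interval of level $i$ thus accounts for at most $pd2^i/\rho\leq d2^i$ flags of the first kind in expectation. By regularity, each $t\in U$ has at most $\theta r/2$ flags of the second kind. Therefore
$$\mathbf E\sum_{t\in U}f(t)\leq\frac{rdT}2+\frac{\theta r\nu}2\leq\theta r\nu.\tag{4}$$

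*Step 3: an independent sequence.* Fix all the samples. Independently for each level, choose type $0$, $1$ or $*$ with probabilities $\theta$, $\theta$ and $1-2\theta$. A trial $t\in U\cap P_b$ *passes* level $i$ if the type equals bit $i$ of $b$, or if the type is $*$ and $t$ is not flagged at level $i$. It *survives* if it passes all levels, which has probability $\theta^{f(t)}(1-\theta)^{r-f(t)}$.

We claim that the survivors, in order of arrival, form an independent sequence. Let $s<t$ be survivors in blocks $a\leq b$. If $a=b$, then $s\in W_b$. If $a<b$, the two trials pass level $i=i(a,b)$ although their blocks have different bits there. So this level has type $*$ and neither trial is flagged at it. Consequently $s\in F_{I(a,i)}=F_{I(b,i)}$, and $x_s\in\mathrm{Cl}(V_b)$. Thus the closure in (2) contains the instances of all survivors preceding $t$, but it does not contain $x_t$. This proves the claim.

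There are therefore at most $m$ survivors. Averaging over the types and then over the samples gives
$$\mathbf E\sum_{t\in U}\theta^{f(t)}(1-\theta)^{r-f(t)}\leq m.$$
The summand is a convex decreasing function of $f(t)$. We apply Jensen's inequality to the average $\nu^{-1}\mathbf E\sum_{t\in U}$ and use (4), obtaining
$$m\geq\nu\,\theta^{\theta r}(1-\theta)^{(1-\theta)r}=\nu\,2^{-h(\theta)r}>\frac d\theta\,2^{(1-h(\theta))r}\geq\frac m\theta .$$
This is a contradiction. □

We next bound the loss $L_b$ of a block $b$ of the actual run. Let $K_b$ be its number of noisy trials, and let
$$\Lambda_b=\sum_{a\leq b}u(a,b)\cdot(\text{number of false positives in block }a\text{ of the phase}).$$
We imagine the coins of step 4 of RCA tossed in advance, as one uniform random number for each phase, row, column and trial. The boundaries of the blocks preceding $b$ depend only on the numbers of earlier rows and earlier phases. We write $\mathbf E'$ for expectation conditional on those numbers.

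**Lemma 3.3.** Let $\lambda>0$ and suppose that $N\geq4e^{\lambda}(\beta/\alpha)^d/\delta^2$. Then every block $b$ that is started satisfies
$$\mathbf E'L_b\leq\mathbf E'\Big[g_b+K_b+\frac{B\Lambda_b}\lambda\Big]+2\delta B.$$

*Proof.* The first trial $s$ of the block is fixed by the conditioning, while its last trial $\tau$ is random. Continue row $b$ up to trial $n$ as if the block never ended. For $s\leq t\leq n$, let $g(t)$ and $\Lambda(t)$ be the values that $g_b$ and $\Lambda_b$ take if $\tau=t$. These functions are deterministic and nondecreasing.

Whenever $\Lambda(\tau)>\lambda$ we have $L_b\leq B\leq B\Lambda_b/\lambda$. We may therefore assume $\Lambda(s)\leq\lambda$, and let $\sigma\leq n$ be the last trial with $\Lambda(\sigma)\leq\lambda$.

We generate the offers to column $j$ as follows. Draw an ideal copy $(V^j,W^j)$ for the continued block, independently for each $j$. From the current block, offer the true positives in $W^j$. From the earlier blocks, offer each $t\in V^j\cap P_a$ independently with probability
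$$\frac{1-e^{-\alpha v}}{1-e^{-\beta v}}\geq\frac\alpha\beta,\qquad v=\rho2^{-i(a,b)},$$
where the inequality follows from concavity. Offer the false positives independently, with their prescribed probabilities. This reproduces the distribution of the row.

Given the ideal copy, a fixed basis of $V^j$ is offered in full with probability at least $\kappa=(\alpha/\beta)^d$. Using an auxiliary coin, choose a subevent of conditional probability exactly $\kappa$. Call $j$ *good* if this subevent occurs and no false positive is offered to column $j$ up to trial $\sigma$. The columns are good independently, each with probability $q=\kappa e^{-\Lambda(\sigma)}\geq\kappa e^{-\lambda}$. Moreover, the set of good columns is independent of the ideal copies.

Up to trial $\sigma$, the elements added to a good column form an independent sequence in $C$, so the size limit $m$ never rejects an element outside its closure. Its hypothesis thus equals that of its ideal copy and is contained in $C$. It errs only on noisy trials and on misses of the ideal copy.

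Let $M^j(t)$ be the number of misses of ideal copy $j$ up to trial $t$, and let $J$ be the number of good columns. Put $Z=1$ if $J=0$, and otherwise
$$Z=\frac1B\max_t\Big|\frac1J\sum_{j\text{ good}}\min\{M^j(t),B\}-g(t)\Big|.$$
Since $J$ is binomial, $\mathbf E'[1/(J+1)]\leq1/(Nq)$. Fact 2.3 and Jensen's inequality give $\mathbf E'Z\leq2/\sqrt{Nq}\leq\delta$.

Suppose $\tau\leq\sigma$. As $L_b\leq B$ and $\ln N\leq\delta^2B/2$, fact 2.2 gives
$$L_b\leq\min\{M^j(\tau),B\}+K_b+\delta B$$
for every good $j$. Averaging yields $L_b\leq g(\tau)+BZ+K_b+\delta B$, which also holds if $J=0$. If $\tau>\sigma$, then $L_b\leq B\Lambda_b/\lambda$. So $L_b$ is always at most the sum of these two bounds, and taking expectations proves the lemma. □

*Proof of theorem 3.1.* Assume for the moment that $\alpha$ and $\lambda$ satisfy the hypothesis of lemma 3.3. Let $\mu$ be the expected total loss, and sum the inequality of that lemma over all blocks that are started.

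By lemma 3.2, the terms $g_b+2\delta B$ add up to at most $4\delta BT$ in each phase. Every phase but the last has loss above $T(B-1)$, so the expected number of phases is at most $1+\mu/(T(B-1))$. The terms $K_b$ add up to at most $K$, and by (1) the terms $\Lambda_b$ add up to at most $\rho(1+\alpha r)K$. Since $B\geq5$ and $B\rho=2d/(\theta\delta)$, we obtain
$$(1-5\delta)\mu\leq4\delta BT+\Big(1+\frac{2d(1+\alpha r)}{\theta\delta\lambda}\Big)K.\tag{5}$$

From now on, implied constants depend only on $\varepsilon$. We have $\Gamma=O(\Delta)$. Put
$$\lambda_1=\frac{4d}{\theta\delta^2},\qquad N_1=\big\lceil4e^{\lambda_1}\Gamma^d/\delta^2\big\rceil,$$
so that $N_1\leq(c\Delta)^d$ for a suitable $c\geq16/\delta^4$.

If $N\geq N_1$, replace $N$ by $N_1$ in all parameters, and take $\alpha=\beta/\Gamma$ and $\lambda=\lambda_1$. The hypothesis of lemma 3.3 holds, and $\alpha r\leq1$. By (5), the coefficient of $K$ is at most $(1+\delta)/(1-5\delta)\leq1+\varepsilon$.

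If $N<N_1$, take $\alpha=\beta$ and $\lambda=\frac12\ln N$. The hypothesis of lemma 3.3 holds because $N\geq16/\delta^4$. By (5), the coefficient of $K$ is at most $1+\varepsilon+O(d\Gamma/\ln N)$.

In both cases $\ln N\leq\ln N_1=O(d\Delta)$, so $B=O(d\log(2m/d))$. Together with $T\leq2(m/d)^{1+\varepsilon/2}$, this gives $BT=O(m(m/d)^\varepsilon)$.

Finally, step 2 of RCA takes $N$ tests, and these also serve the offers to the current row. The offers to later rows take at most $N\alpha\rho r\leq N$ tests in expectation. □

The algorithm stores at most $TN$ sets, and its work per trial apart from the tests is polynomial in $m$ and $N$. Running RCA and XCA as two experts in fact 2.2 gives the smaller of their two bounds, up to a factor $1+\varepsilon$ and an additive $O(1/\varepsilon)$.

When $m$ is close to $d$, one block per phase suffices, and a direct argument gives a sharp constant.

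**Theorem 3.4.** For every $0<\varepsilon\leq1$ there is a constant $c$ such that, for all $N\geq c$, RCA with $r=0$ and suitable parameters makes $N$ tests per trial and satisfies
$$\mathrm{EMB}(\mathrm{RCA},K)\leq c(m+\ln N)+(1+\varepsilon)\Big(1+\frac m{\ln N}\Big)K .$$

*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon$, and put
$$\lambda=(1-\delta)\ln N,\quad\rho=\frac{\delta^2}4,\quad p=1-e^{-\rho},\quad
B=\frac{(1+\delta)m/p+\lambda/\rho+1}{1-\delta}.$$
Then $B\geq2\ln N/\delta^2$. Condition on the past at the first trial $s$ of a block. Let $\sigma\leq n$ be the last trial such that at most $\lambda/\rho$ of the trials $s,\dots,\sigma$ are noisy, and continue all columns up to $\sigma$.

A column is offered no false positive with probability at least $e^{-\lambda}$. Independently, let $M$ count the true positives that lie outside the closure of the true positives previously offered to the column. Those among them that are themselves offered form an independent sequence, so $p\,\mathbf EM\leq m$. By Markov's inequality, $M\leq(1+\delta)m/p$ with probability at least $\delta/2$. For large $N$, some column has both properties with probability at least $1-\exp(-\delta N^\delta/2)\geq1-\delta$.

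In that event fact 2.2 shows that, up to trial $\sigma$,
$$L\leq(1+\delta)m/p+\lambda/\rho+\delta B=B-1.$$
The block is then either the last one or contains more than $\lambda/\rho$ noisy trials. At most $1+\rho K/\lambda$ blocks are of this kind. Hence the expected number of blocks is at most $(1+\rho K/\lambda)/(1-\delta)$, and each has loss at most $B$.

Since $\rho/p\leq1+\rho$, we have $B=O((m+\ln N)/\delta^2)$ and $B\rho/\lambda\leq(1+O(\delta))(1+m/\ln N)$, with absolute implied constants. This proves the theorem. □

## 4. A lower bound for learners using closure tests

In this section the learner is told $X$ and $d$, and obtains further information about the class only through closure tests. It may be randomized and may use arbitrary hypotheses. The bound holds even if a test returns the whole set $\mathrm{Cl}(S)$.

**Theorem 4.1.** Let $N,m_0\geq1$ and $0<\delta<1/6$. Suppose that, on every intersection-closed class $\mathcal C=\mathcal H$ with VC-dimension at most $d$ and $m\leq d+1$, a learner $A$ makes at most $Nn$ tests in expectation during $n$ trials and satisfies $\mathrm{EMB}(A,K)\leq m_0+RK$ for all $K$. Then
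$$R\geq\frac{(1-6\delta)\,d}{\ln(2Nm_0/\delta^3)} .$$

*Proof.* Let $n=\lceil m_0/\delta\rceil$, $X=\{1,\dots,n\}$ and $Q=Nn/\delta$. Define $\eta$ by $(1-\eta)^d=\delta/Q$. Then $\eta\leq\ln(2Nm_0/\delta^3)/d$.

For $C\subseteq X$ consider the intersection-closed class
$$\mathcal H_C=\{S\subseteq X:|S|<d\}\cup\{C,X\}.$$
A set of fewer than $d$ points is its own closure. Any other set has closure $C$ if it is contained in $C$, and closure $X$ otherwise. So independent sequences have length at most $d+1$. The VC-dimension is at most $d$, because a set of $d+1$ points has at least two subsets of size $d$, and only $C$ can cut out such a subset.

Present $1,\dots,n$ in order, with independent uniform labels. Form the target $C$ by including each positively labeled point independently with probability $1-\eta$, and let the class be $\mathcal H_C$. The expected number of noisy labels is $\eta n/2$.

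Consider a simulated run with the same labels and coins, in which every tested set of size at least $d$ is given closure $X$. If it attempts more than $Q$ tests, it is stopped and predicts 0 thereafter. Each prediction of this run is independent of the current label, so it makes $n/2$ mistakes in expectation.

Given the labels and coins, the sets tested in the simulated run are fixed. Each one of size at least $d$ lies in $C$ with probability at most $(1-\eta)^d$, so some such set lies in $C$ with probability at most $\delta$. By Markov's inequality, the real run makes more than $Q$ tests with probability at most $\delta$. If neither event occurs, the two runs coincide. Therefore
$$n/2-2\delta n\leq m_0+R\eta n/2\leq\delta n+R\eta n/2,$$
which gives $R\geq(1-6\delta)/\eta$. □

For $m\geq d+1$, $N\geq m$ and additive terms polynomial in $N$, the term $d\Delta/\ln N$ of theorem 3.1 is thus optimal up to a factor $O(\Delta)$. A bounded coefficient requires $Nm_0=2^{\Omega(d)}$.

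For $m=d+1$ the bounds meet. Let $d\to\infty$ with $\ln d=o(\ln N)$ and $\ln N=o(d)$. By theorems 3.4 and 4.1, the best coefficient attainable with an additive term polynomial in $d$ is
$$(1+o(1))\,\frac d{\ln N}.$$

## 5. Applications

For monotone monomials over $k$ variables and for linear subspaces of $\{0,1\}^k$, the optimal deterministic mistake bound with hypotheses from the class is $k+(k+1)K$ [2, corollaries 5.1 and 5.2].

**Corollary 5.1.** Both classes are learnable in time polynomial in $k$ per trial, using hypotheses from the class, with $O(k+Kk/\log k)$ expected mistakes.

*Proof.* In both cases $m=k$ and closure tests take polynomial time. Apply theorem 3.4 with $\varepsilon=1$ and $N=\max\{k,\lceil c\rceil\}$. □

The next class has $m$ much larger than $d$, and it needs theorem 3.1.

**Corollary 5.2.** Let $k\geq2$ and let $\mathcal G$ be the class of subgroups of $(\mathbf Z/2^s\mathbf Z)^k$.

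1. Every deterministic learner with hypotheses from $\mathcal G$ can be forced to make $k+(k+1)K$ mistakes.
2. For fixed $0<\varepsilon\leq1$ and $q\geq1$, RCA learns $\mathcal G$ in expected time polynomial in $k$ and $s$ per trial, with at most $O(ks^{1+\varepsilon})+(1+\varepsilon+k/q)K$ expected mistakes.

*Proof.* Label the $k$ unit vectors 1 and their sum 0. No subgroup is consistent with these $k+1$ examples, but some subgroup is consistent once any single label is flipped. By [2, theorem 4.1], such a set of $k+1$ distinct examples forces $k+(k+1)K$ mistakes.

For part 2, each element of an independent sequence at least doubles the generated subgroup, so we may take $m=ks$. A free set is an irredundant generating set of a subgroup $G$. By Burnside's basis theorem its size is $\log|G/2G|\leq k$, so we may take $d=k$. A closure test solves a linear system modulo $2^s$, which takes polynomial time. Since $\Delta\leq\log(2s)$, theorem 3.1 with $N=(2s)^{O_\varepsilon(q)}$ gives the claim. □

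To reach the same coefficient for large $k$, theorem 3.4 would need a number of tests exponential in $s$.

## 6. Conclusions and open problems

We have answered the question of Auer and Cesa-Bianchi about randomized variants of their algorithm. For every intersection-closed class, a polynomial number of closure tests reduces the coefficient $d+1$ to $1+\varepsilon+d/q$ for any fixed $q$, without enlarging the hypothesis class.

Two gaps remain. When $m/d$ is unbounded, our upper and lower bounds differ by the factor $\Delta$, and we do not know whether it is needed. We also do not know whether the additive term $O(m(m/d)^\varepsilon)$ of theorem 3.1 can be reduced to $O(m)$ with the same coefficient of $K$.

## References

[1] I. Attias, S. Hanneke and A. Ramaswami, Regret–oracle complexity tradeoffs in agnostic online learning, arXiv:2605.07155 (2026).

[2] P. Auer and N. Cesa-Bianchi, On-line learning with malicious noise and the closure algorithm, Annals of Mathematics and Artificial Intelligence 23 (1998) 83–99.

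[3] S. Ben-David, D. Pál and S. Shalev-Shwartz, Agnostic online learning, in: *Proceedings of the 22nd Conference on Learning Theory* (2009).

[4] P. Berman and M. Karpinski, Approximating minimum unsatisfiability of linear equations, in: *Proceedings of the 13th ACM–SIAM Symposium on Discrete Algorithms* (2002).

[5] Z. Chase and I. Mehalel, Optimal randomized proper online learning, arXiv:2609.21445 (2026).

[6] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, Journal of the ACM 42 (1995) 488–499.

[7] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran, Optimal prediction using expert advice and randomized Littlestone dimension, in: *Proceedings of the 36th Conference on Learning Theory* (2023); arXiv:2302.13849.

[8] Y. Freund and R.E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, Journal of Computer and System Sciences 55 (1997) 119–139.

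[9] B. Gärtner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete & Computational Geometry 25 (2001) 569–590.

[10] S. Hanneke, R. Livni and S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, in: *Proceedings of the 34th Conference on Learning Theory* (2021); arXiv:2102.01646.

[11] M.J. Kearns and M. Li, Learning in the presence of malicious errors, SIAM Journal on Computing 22 (1993) 807–837.

[12] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, Information and Computation 108 (1994) 212–261.

[13] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Annals of Probability 18 (1990) 1269–1283.

[14] L.G. Valiant, Graph-theoretic arguments in low-level complexity, in: *Mathematical Foundations of Computer Science* (Springer, 1977) pp. 162–176.
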